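# How Far Must a Convex Optimizer Travel? From Straight Lines to an Exact Minimax Law

Claude

*Autonomous unpublished manuscript*

## Abstract

The query points of an optimization method trace a path. Known lower bounds on its length concern particular methods, such as gradient descent. We determine the minimax length over all methods, allowing randomization, derivatives of every order, and unlimited queries. For 1-Lipschitz convex functions on $\mathbb R^d$ with a minimizer at distance at most 1, the travel needed to reach accuracy $\varepsilon$ has three regimes. (I) For $\varepsilon\ge1/4$ it is $1-\varepsilon$, the same as if the function were known. (II) For smaller $\varepsilon$ and $d\lesssim\ln(1/\varepsilon)$ it is $\Theta(\sqrt d)$. (III) For larger $d$ it is $\Theta(\sqrt{\ln(1/\varepsilon)})$, and as $d\to\infty$ it converges to exactly $(u-1)/(2\sqrt u)$, where $ue^u=e^4/(4\varepsilon^2)$. The lower bounds carry over to smooth strongly convex functions, with the condition number in place of $1/\varepsilon$. Finally, a momentum method comes arbitrarily close to the optimal leading constant using $O(\varepsilon^{-2})$ stochastic subgradients.

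## 1 Introduction

Convex optimization methods are usually compared by their number of oracle calls, and for Lipschitz objectives the minimax error after a given number of calls is known exactly [8, 14]. A second cost is the distance traveled by the query points. A learner pays this cost whenever a parameter must be deployed in order to be evaluated and changes are expensive. Three lines of work bear on it: (1) *trajectory analysis* bounds the path length of gradient descent and gradient flow [2, 10, 13]; (2) *averaged queries* take steps of size $O(1/k)$, and so reach accuracy $\varepsilon$ with travel $O(\ln(1/\varepsilon))$ [7, 15]; and (3) *convex body chasing* studies a player who is forced to visit prescribed sets [4, 6, 9]. None of these says how little travel an optimizer can achieve. The lower bounds of Gupta, Balakrishnan and Ramdas [10] apply only to gradient descent and flow, and they point to other algorithms as future work. We settle the question for all algorithms at once.

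Let $M_d(\varepsilon)$ be the minimax distance traveled before reaching an $\varepsilon$-optimal point, with the Lipschitz constant and the initial distance normalized to 1. We prove that $\lim_{d\to\infty}M_d(\varepsilon)=V(\varepsilon)$, where

$$
V(\varepsilon)=
\begin{cases}
1-\varepsilon, & \tfrac14\le\varepsilon<1,\\[4pt]
\dfrac{u-1}{2\sqrt u}\quad\text{with}\quad ue^u=\dfrac{e^4}{4\varepsilon^2}, & 0<\varepsilon\le\tfrac14.
\end{cases}
\tag{1}
$$

The two branches meet at $u=4$. As $\varepsilon\to0$,

$$
V(\varepsilon)^2=\tfrac12\ln\tfrac1\varepsilon-\tfrac14\ln\ln\tfrac1\varepsilon+O(1).
\tag{2}
$$

**What forces a detour?** A convex function can keep each new descent direction out of sight until the current one has been used up. We show that this can be arranged so that no method is shorter than steepest descent. The effect depends on the accuracy and on how many directions are available:

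- (I) *No overhead.* For $\varepsilon\ge1/4$, $M_d(\varepsilon)=1-\varepsilon$ in every dimension.
- (II) *Dimension-limited.* For $\varepsilon<1/4$ and $d\lesssim\ln(1/\varepsilon)$, $M_d(\varepsilon)=\Theta(\sqrt d)$.
- (III) *Accuracy-limited.* For larger $d$, $M_d(\varepsilon)=\Theta(V(\varepsilon))$. The ratio is within any fixed tolerance of 1 once $d$ exceeds a constant times $\ln^3(1/\varepsilon)$.

**Operational meaning.** Short travel is compatible with optimal oracle complexity. The classical subgradient method can travel $1/\varepsilon$ during its $\varepsilon^{-2}$ steps. A momentum method with the same order of queries travels about $\sqrt{\frac12\ln(1/\varepsilon)}$, even with noisy subgradients.

Our central result is the exact value (Theorems 3.3 and 3.6). We also prove the rate in every dimension (Theorem 3.5), the extension to smooth strongly convex functions (Theorem 3.7), and the query bound (Proposition 3.8). Appendix G discusses earlier work and the origin of each technique.

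## 2 Setup and Scope

### 2.1 Function classes and local methods

Write $|\cdot|$ for the Euclidean norm. Let $\mathcal L_d$ be the class of convex 1-Lipschitz functions on $\mathbb R^d$ that have a minimizer $x^*$ with $|x^*|\le1$. Let $\mathcal S_{d,\kappa}$ be the class of $(1/\kappa)$-strongly convex functions with 1-Lipschitz gradient and $|x^*|\le1$.

**Definition 2.1 (Local method).** A *deterministic local method* on a class assigns to each $f$ in the class a 1-Lipschitz curve $\gamma_f:[0,\infty)\to\mathbb R^d$ with $\gamma_f(0)=0$. It must obey the following rule. If $f$ and $\tilde f$ agree on a neighborhood of $\gamma_f(s)$ for every $s<\sigma$, then $\gamma_{\tilde f}=\gamma_f$ on $[0,\sigma]$. A *randomized local method* is a deterministic one drawn at random, independently of $f$.

This covers every algorithm whose oracle answers depend only on $f$ near the query point. Join successive queries by segments, parametrize by arc length, and keep the curve constant after its total length is reached. By induction, queries made before arc length $\sigma$ receive the same answers for $f$ and $\tilde f$, and these answers determine the curve on $[0,\sigma]$. Gradient flow parametrized by arc length is also local, by uniqueness of its solutions.

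### 2.2 The minimax travel

**Definition 2.2 (Travel).** For a given method, let $T_\varepsilon(f)=\inf\{s:f(\gamma_f(s))\le\min f+\varepsilon\}$. With infima over randomized local methods, set

$$
M_d(\varepsilon)=\inf\,\sup_{f\in\mathcal L_d}\mathbb E\,T_\varepsilon(f),
\qquad
S_d(\kappa)=\inf\,\sup_{f\in\mathcal S_{d,\kappa}}\mathbb E\,T_0(f).
$$

**Scope.** The problem is unconstrained and $0<\varepsilon<1$. For Lipschitz constant $G$, distance bound $D$ and accuracy $\varepsilon GD$, scaling gives travel $D\,M_d(\varepsilon)$. A method is charged only until it first reaches the target.

## 3 Travel Regimes

Both sides of the exact result reduce to one scalar optimization problem. We solve that problem first and then treat the regimes in turn.

### 3.1 The slope profile

**Definition 3.1 (Profile).** A *profile* is a nonincreasing function $p:(0,\infty)\to\{0\}\cup[1,\infty)$ with $\int_0^\infty2h\,p(h)^2\,dh\le1$.

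For $\varepsilon<1/4$, take $u$ from (1) and put $c=u^{-1/2}$ and $\ell=\ln\frac{c}{2\varepsilon}=\frac{u-4}{2}$. Define

$$
p^*(h)=
\begin{cases}
c/(2\varepsilon), & 0<h\le2\varepsilon,\\
c/h, & 2\varepsilon\le h\le c,\\
1, & c\le h\le2c,\\
0, & h>2c.
\end{cases}
$$

**Lemma 3.2 (Profile reduction).**

(a) Let $f:\mathbb R^d\to\mathbb R$ be convex, with a minimizer in the unit ball and a subgradient of norm at most 1 at the origin. Run subgradient flow from the origin. Let $p(h)$ be its reciprocal speed when the optimality gap is $h$, and let $p=0$ above the initial gap. Then $p$ is a profile, and the flow has length $\int_{h_1}^{h_2}p$ between gaps $h_2>h_1$.

(b) The maximum of $\int_\varepsilon^\infty p$ over profiles is $V(\varepsilon)$. For $\varepsilon<1/4$ it is attained by $p^*$.

**Theorem 3.3 (Upper bound).** For every $\varepsilon$ and every $\xi>0$, there is a deterministic method that makes finitely many subgradient queries and has $T_\varepsilon(f)\le V(\varepsilon)+\xi$ for all $d$ and all $f\in\mathcal L_d$. Hence $M_d(\varepsilon)\le V(\varepsilon)$.

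**Intuition.** Lowering the gap by $dh$ costs length $p\,dh$ and reduces the squared distance to $x^*$ by at least $2hp^2\,dh$. Cauchy–Schwarz against the weight $2h$ gives the factor $(\int dh/2h)^{1/2}$, which is the square-root logarithm. The flat parts of $p^*$ come from monotonicity and the Lipschitz bound. Small subgradient steps zigzag across kinks and need not inherit the length of the flow, but a little momentum removes the zigzag. Full proofs: Appendix B.

### 3.2 Regime I: No overhead

**Corollary 3.4 (Straight-line regime).** For $\varepsilon\ge1/4$ and every $d$, $M_d(\varepsilon)=1-\varepsilon$.

The upper bound is Theorem 3.3. For the lower bound, the $\varepsilon$-optimal set of $f(x)=|x-e_1|$ is at distance $1-\varepsilon$ from the origin. This example shows that $M_d(\varepsilon)\ge1-\varepsilon$ for every $\varepsilon$.

### 3.3 Regime II: Dimension-limited travel

**Theorem 3.5 (Rate in every dimension).** There is an absolute constant $C$ such that, for all $d$ and all $\varepsilon\le1/4$,

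$$
\tfrac12\sqrt{\min\{d,\lfloor\log_{12}(1/\varepsilon)\rfloor\}}
\ \le\ M_d(\varepsilon)\ \le\ \min\{C\sqrt d,\ V(\varepsilon)\}.
$$

Consequently $M_d(\varepsilon)=\Theta\big(\sqrt{\min\{d,\ln(1/\varepsilon)\}}\big)$.

**Intuition.** Put the minimizer at a random vertex of a cube and give the coordinates geometrically decreasing weights. A penalty outside the cube prevents long excursions from revealing signs early. Each sign then costs a separate move. The bound $C\sqrt d$ comes from feeding cutting planes to the chasing algorithm of Chen and Liang [6]. Full proof: Appendix C.

### 3.4 Regime III: Accuracy-limited travel

**Theorem 3.6 (Exact lower bound).** Let $\varepsilon<1/4$ and $\xi\in(0,1)$, and take $u$ from (1). If $d\ge8u^3\xi^{-7}$, then

$$
M_d(\varepsilon)\ge(1-3\xi)\,V(\varepsilon).
$$

Together with Theorem 3.3 and Corollary 3.4, this gives $\lim_{d\to\infty}M_d(\varepsilon)=V(\varepsilon)$ for every $\varepsilon\in(0,1)$.

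**Intuition.** We turn a step profile into a maximum of affine functions. Piece $j$ has slope $1/p_j$ and introduces one new random coordinate. Piece $j+1$ stays hidden until piece $j$ has been lowered from level $h_j$ to about $h_{j+1}$. This costs about $p_j(h_j-h_{j+1})$ along any route, and these costs add up to $\int p$. Full proof: Appendix D.

**Examples.** The limiting travel is $4/3$ at $\varepsilon=e^{-5/2}/6\approx0.014$. It is $35/12\approx2.92$ at $\varepsilon=e^{-16}/12\approx10^{-8}$.

### 3.5 Smooth strongly convex functions

Newton's method minimizes a positive definite quadratic along a straight segment. One might therefore expect higher derivatives to shorten the path on smooth problems. In the worst case they do not.

**Theorem 3.7 (Smooth problems).** For all $d$ and all $\kappa\ge2$,

$$
S_d(\kappa)=\Theta\big(\sqrt{\min\{d,\ln\kappa\}}\big).
$$

As $\kappa\to\infty$, uniformly over $d\ge(\ln\kappa)^7$,

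$$
S_d(\kappa)=\sqrt{\tfrac12\ln\kappa}+o(1).
$$

**Intuition.** Run a method for smooth problems on a regularized Moreau envelope, and map its path through the proximal operator. The image is no longer than the original path, and it is a local method for the nonsmooth function. Our lower bounds therefore transfer. Full proof: Appendix E.

### 3.6 Operational meaning: short travel with few queries

The order $\varepsilon^{-2}$ is the optimal query count on $\mathcal L_d$ in high dimension [14]. That many queries suffice to approach the leading constant in (2).

**Proposition 3.8 (Queries and travel together).** Let $f\in\mathcal L_d$, $A\ge2$, $N=\lceil A^4/\varepsilon^2\rceil$ and $\eta=1/(A\sqrt N)$. Starting from $x_{-1}=x_0=0$, iterate

$$
x_{k+1}=x_k+\frac{k}{k+1+A}(x_k-x_{k-1})-\frac{A\eta}{k+1+A}\,g_k,
$$

where $\mathbb E[g_k\mid g_0,\dots,g_{k-1}]\in\partial f(x_k)$ and $\mathbb E|g_k|^2\le1$. Then $\mathbb Ef(x_{N-1})-\min f\le\varepsilon$ and

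$$
\mathbb E\sum_{k=1}^N|x_k-x_{k-1}|\ \le\ 2+\sqrt{\frac{A+1}{A-1}\cdot\frac12\ln\frac{2A}{\varepsilon}}.
$$

Full proof: Appendix F.

## 4 Summary

We determined how far a local method must move to minimize a convex function. The answer is $1-\varepsilon$ at coarse accuracy and of order $\sqrt{\min\{d,\ln(1/\varepsilon)\}}$ otherwise. In the high-dimensional limit it is exactly $V(\varepsilon)$, so randomization and higher derivatives give no worst-case improvement over steepest descent.

We leave two questions open: (1) the leading constant when $d$ is comparable to $\ln(1/\varepsilon)$, and (2) the exact high-dimensional value of $S_d(\kappa)$ at fixed $\kappa$.

---

## Appendix A. Standing facts

The proofs use the following external results.

**(F1) Subgradient flow** [3, Chapter III]. For convex $f:\mathbb R^d\to\mathbb R$ there is a unique Lipschitz curve $X$ with $X(0)=0$ and $-X'(t)\in\partial f(X(t))$ almost everywhere. Let $r(t)$ be the least norm of a subgradient at $X(t)$. Then $r$ is nonincreasing, and almost everywhere $|X'|=r$ and $(f\circ X)'=-r^2$.

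**(F2) Moreau envelope** [3, Chapter II]. For convex $f$ and $\lambda>0$, the function $e_f(y)=\min_x\{f(x)+|x-y|^2/(2\lambda)\}$ is convex and has a $(1/\lambda)$-Lipschitz gradient. The minimizer $P_f(y)$ is 1-Lipschitz in $y$, and $P_f(y)=x$ exactly when $(y-x)/\lambda\in\partial f(x)$.

**(F3) Smooth strongly convex functions.** For $f\in\mathcal S_{d,\kappa}$, the standard inequalities $|\nabla f(x)|^2\ge2(f(x)-\min f)/\kappa$ and $\langle\nabla f(x),x-x^*\rangle\ge|\nabla f(x)|^2$ hold.

**(F4) Nested chasing** [6]. There are an absolute constant $C$ and an online algorithm with the following guarantee. Given convex bodies $K_1\supseteq K_2\supseteq\cdots$ in $\mathbb R^d$ one at a time, it selects $x_t\in K_t$ so that $\sum_{t\le T}|x_t-x_{t-1}|\le C\sqrt d\,\operatorname{dist}(x_0,K_T)$ for every $T$. We may take it to be deterministic, because replacing a random selection by its mean preserves feasibility and does not increase cost.

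Fact (F4) is from a recent preprint and is used only for the two $O(\sqrt d)$ upper bounds. The earlier result [4] gives those bounds with an extra factor $\sqrt{\log d}$.

For lower bounds it suffices to bound the average cost of every deterministic method over a fixed distribution on finitely many functions. Averaging over the random seed then gives the same bound for randomized methods.

## Appendix B. The slope profile and the upper bound

### B.1 Proof of Lemma 3.2(a)

Let $h(t)=f(X(t))-\min f$. Convexity gives $\frac{d}{dt}|X-x^*|^2\le-2h$ almost everywhere. Since $h$ is nonincreasing,

$$
\int_0^\infty2h(t)\,dt\le1,\qquad h(t)\le\frac1{2t}.
\tag{3}
$$

While $h(t)>0$ we have $0<r(t)\le1$. So $h$ is Lipschitz and decreases strictly through $(0,h(0)]$. The function defined by $p(h(t))=1/r(t)$ is at least 1 on this interval. It is nonincreasing in the level, because higher levels occur earlier.

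The substitution $dh=-r^2\,dt$ turns $\int r\,dt$ into $\int p\,dh$, and $\int2h\,dt$ into $\int2hp^2\,dh$. Both claims now follow from (3). ∎

### B.2 Proof of Lemma 3.2(b)

Every nonincreasing $q\ge0$ satisfies

$$
\int_\varepsilon^\infty q\,dh\le\frac1{2\varepsilon}\int_0^\infty hq\,dh.
\tag{4}
$$

For $q=\mathbf 1_{(0,b]}$ this reads $(b-\varepsilon)_+\le b^2/(4\varepsilon)$, which holds because $(b-2\varepsilon)^2\ge0$. The general case follows by integrating over superlevel sets.

*Case $\varepsilon\ge1/4$.* Let $H$ be the right endpoint of the support of $p$. We may assume $H>\varepsilon$. Put $q=(p-1)_+$. The profile constraint gives $H^2+4\int hq\le1$. By (4),

$$
\int_\varepsilon^\infty p\le H-\varepsilon+2\int_0^\infty hq\,dh\le H-\varepsilon+\frac{1-H^2}{2}\le1-\varepsilon.
$$

Equality holds for $p=\mathbf 1_{(0,1]}$.

*Case $\varepsilon<1/4$.* The profile constraint gives

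$$
\int_\varepsilon^\infty p\le\frac1{4c}+\int_0^\infty\Big(p\,\mathbf 1_{h>\varepsilon}-\frac{hp^2}{2c}\Big)dh.
$$

We split the last integral into three ranges.

- On $(0,2\varepsilon]$, apply (4) to $p\,\mathbf 1_{(0,2\varepsilon]}$ and maximize over the value of $p$. The contribution is at most
$$
\int_0^{2\varepsilon}h\Big(\frac p{2\varepsilon}-\frac{p^2}{2c}\Big)dh\le\int_0^{2\varepsilon}\frac{hc}{8\varepsilon^2}\,dh=\frac c4.
$$
- On $[2\varepsilon,c]$, the integrand is at most $c/(2h)$. The contribution is at most $c\ell/2$.
- On $[c,\infty)$, the integrand is decreasing in $p$ for $p\ge1$ and vanishes at $p=0$. It is therefore at most $(1-h/(2c))_+$, and the contribution is at most $c/4$.

Using $1/c=cu$ and $\ell=(u-4)/2$, the total is at most

$$
\frac{cu}4+\frac c2+\frac{c\ell}2=\frac{c(u-1)}2=V(\varepsilon).
$$

Finally, $\int2h(p^*)^2\,dh=c^2(1+2\ell+3)=1$ and $\int_\varepsilon^\infty p^*=c(\frac12+\ell+1)=V(\varepsilon)$. ∎

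### B.3 Proof of Theorem 3.3

Fix $0<\varepsilon'<\varepsilon$ and $\tau>0$ with $V(\varepsilon')+\tau<V(\varepsilon)+\xi$, which is possible because $V$ is continuous. Choose a small $\alpha\in(0,1)$ such that $Q=\tau/\alpha^2$ is an integer, and put $\eta=\alpha^2$. Starting from $x_0=m_0=0$, iterate

$$
m_{k+1}=(1-\alpha)m_k+\alpha g_k,\qquad x_{k+1}=x_k-\eta m_{k+1},\qquad g_k\in\partial f(x_k).
$$

Note that $|m_k|\le1$. Let $t'$ be the first time the flow $X$ has gap at most $\varepsilon'$, and put $I=\lceil t'/\tau\rceil$. By (3), $I\le\lceil1/(2\varepsilon'\tau)\rceil$. We analyze the first $IQ$ steps. All implied constants depend only on $\varepsilon'$ and $\tau$.

*Step 1: the iterates follow the flow.* The points $z_k=x_k-\alpha(1-\alpha)m_k$ satisfy $z_{k+1}=z_k-\eta g_k$. Interpolate them linearly, with $z(k\eta)=z_k$. On $[k\eta,(k+1)\eta]$ we have $|z(t)-x_k|\le\alpha$. Monotonicity of $\partial f$ gives $\langle g_k+X',x_k-X\rangle\ge0$, so

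$$
\frac d{dt}|z-X|^2=-2\langle g_k+X',z-X\rangle\le-2\langle g_k+X',z-x_k\rangle\le4\alpha.
$$

Hence $|x_k-X(k\eta)|=O(\sqrt\alpha)$ for $k\le IQ$. In particular, $x_{IQ}$ is $\varepsilon$-optimal when $\alpha$ is small.

*Step 2: an energy inequality.* For $k\ge1$, convexity gives $\eta\langle g_k,m_k\rangle\le f(x_{k-1})-f(x_k)$. Expanding the momentum update gives

$$
|m_{k+1}|^2\le|m_k|^2+2\alpha\big(\langle g_k,m_k\rangle-|m_k|^2\big)+4\alpha^2.
$$

Combining the two,

$$
\eta|m_k|^2\le f(x_{k-1})-f(x_k)+\tfrac\alpha2\big(|m_k|^2-|m_{k+1}|^2\big)+2\alpha\eta.
$$

*Step 3: the length.* Sum over the block $iQ<k\le(i+1)Q$, where $0\le i<I$. By Step 1 and (F1),

$$
\sum_k\eta|m_k|^2\le f(X(i\tau))-f(X((i+1)\tau))+O(\sqrt\alpha)\le\tau\,r(i\tau)^2+O(\sqrt\alpha).
$$

By Cauchy–Schwarz, the block has length $\sum_k\eta|m_k|\le\tau r(i\tau)+O(\alpha^{1/4})$. Since $r$ is nonincreasing and at most 1, Lemma 3.2 gives

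$$
\sum_{i<I}\tau r(i\tau)\le\tau+\int_0^{t'}r\,dt\le\tau+V(\varepsilon').
$$

The total length is therefore at most $V(\varepsilon)+\xi$ for small $\alpha$, uniformly in $f$ and $d$. ∎

## Appendix C. Regime II: proof of Theorem 3.5

### C.1 Lower bound

Let $n=\min\{d,\lfloor\log_{12}(1/\varepsilon)\rfloor\}$, and assume $n\ge1$. For uniformly random $\omega\in\{\pm1\}^n$, define

$$
f_\omega(x)=\max\Big\{0,\ \max_{i\le n}(|x_i|-1),\ \max_{i\le n}6^{-i}(1-\omega_ix_i)\Big\}.
$$

This function is convex and 1-Lipschitz, and it vanishes at $(\omega,0)$, which has norm $\sqrt n$. We work at this scale and rescale at the end.

*Step 1: later signs are invisible.* Put $L_j=3\cdot6^{-j}$. For $i\ge j$,

$$
6^{-i}(1+|x_i|)\le\max\{L_j,\ |x_i|-1\}.
$$

The first term on the right suffices when $|x_i|\le2$, and the second when $|x_i|\ge2$. Thus $\max\{f_\omega,L_j\}$ depends only on $\omega_1,\dots,\omega_{j-1}$.

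Fix a deterministic method with curve $\gamma$. Let $\tau_j$ be the first time that $f_\omega(\gamma)\le L_j$. We may assume that $\tau_{n+1}<\infty$ for every $\omega$. If $\omega'$ shares its first $j-1$ signs with $\omega$, then $f_{\omega'}=f_\omega$ on the open set $\{f_\omega>L_j\}=\{f_{\omega'}>L_j\}$. By locality, $\tau_j$ and $\gamma(\tau_j)$ depend only on $\omega_1,\dots,\omega_{j-1}$. Writing $\gamma_j$ for the $j$th coordinate, we get $\mathbb E[\omega_j\gamma_j(\tau_j)]=0$.

*Step 2: each sign costs a move.* At time $\tau_{j+1}$ we have $6^{-j}(1-\omega_j\gamma_j)\le L_{j+1}$, so $\omega_j\gamma_j(\tau_{j+1})\ge\frac12$. Since $\gamma$ is 1-Lipschitz,

$$
\mathbb E[\tau_{j+1}-\tau_j]\ge\mathbb E\big[\omega_j\big(\gamma_j(\tau_{j+1})-\gamma_j(\tau_j)\big)\big]\ge\tfrac12.
$$

Summing over $j$ gives $\mathbb E\tau_{n+1}\ge n/2$.

*Step 3: rescaling.* The functions $f_\omega(\sqrt n\,x)/\sqrt n$ lie in $\mathcal L_d$. On them, reaching gap $L_{n+1}/\sqrt n$ requires expected travel at least $\sqrt n/2$. This gap equals $6^{-n}/(2\sqrt n)\ge12^{-n}\ge\varepsilon$, so $M_d(\varepsilon)\ge\sqrt n/2$.

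### C.2 Upper bound

Let $x_0=0$ and let $K_0$ be the unit ball. Given $g_t\in\partial f(x_t)$, set

$$
K_{t+1}=K_t\cap\{x:\langle g_t,x-x_t\rangle\le-\varepsilon\}.
$$

Stop if this set has empty interior. Otherwise obtain $x_{t+1}$ from (F4).

As long as no query has been $\varepsilon$-optimal, $x^*$ satisfies every cut strictly. So $K_{t+1}$ is a convex body containing $x^*$, and the travel up to $x_{t+1}$ is at most $C\sqrt d$. Each step has length at least $\varepsilon$, because $|g_t|\le1$. An $\varepsilon$-optimal query therefore occurs after finitely many steps and within travel $C\sqrt d$.

The bound $M_d\le V$ is Theorem 3.3. The $\Theta$ statement follows from these bounds, (2), and $M_d(\varepsilon)\ge3/4$. ∎

## Appendix D. Regime III: the exact lower bound

### D.1 Realizing a step profile

**Lemma D.1 (Hidden pieces).** Let $2\le n<d$, $h_1>\dots>h_{n+1}=\varepsilon$, and $1\le p_1<\dots<p_n$. Put $p_0=0$ and $b_j=(p_j^2-p_{j-1}^2)^{1/2}$, and assume $\sum_{j\le n}b_j^2h_j^2\le1$. Let $\delta>0$ be such that

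$$
\Delta_j:=p_j\big((1-\delta)h_j-(1+\delta)h_{j+1}\big)>0\qquad\text{for all }j\le n.
$$

With $B=\sum_j\Delta_j$ and $\beta=\min_{2\le j\le n}b_jh_j$,

$$
M_d(\varepsilon)\ge B\Big(1-\frac{nB^2}{(d-n)\,\delta^2\beta^2}\Big).
$$

*Proof.* *Step 1: the functions.* Draw standard basis vectors $v_1,\dots,v_n$ uniformly without replacement. Define

$$
a_j(x)=\frac1{p_j^2}\sum_{i\le j}\big(b_i^2h_i-b_i\langle v_i,x\rangle\big),
\qquad
f_j=\max\{0,a_1,\dots,a_j\}.
$$

The gradient of $a_j$ has norm $1/p_j\le1$. Every $a_j$ vanishes at $\sum_{i\le n}b_ih_iv_i$, a point of the unit ball. So each $f_j$ lies in $\mathcal L_d$ and has minimum 0. Moreover,

$$
a_{j+1}(x)=\frac{p_j^2}{p_{j+1}^2}\,a_j(x)+\frac{b_{j+1}^2}{p_{j+1}^2}\Big(h_{j+1}-\frac{\langle v_{j+1},x\rangle}{b_{j+1}}\Big),
\tag{5}
$$

and the two weights are positive and sum to 1.

*Step 2: the next coordinate is nearly untouched.* Fix a deterministic method and let $\gamma^j$ be its curve on $f_j$. This curve depends only on $v_1,\dots,v_j$. By Minkowski's integral inequality,

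$$
\sum_{i=1}^d\ \sup_{s\le B}|\gamma^j_i(s)|^2\le\sum_{i=1}^d\Big(\int_0^B|\dot\gamma^j_i|\,ds\Big)^2\le\Big(\int_0^B|\dot\gamma^j|\,ds\Big)^2\le B^2.
$$

So at most $B^2/(\delta\beta)^2$ coordinates of $\gamma^j$ ever exceed $\delta\beta$ in absolute value on $[0,B]$. Let $E$ be the event that

$$
|\langle v_{j+1},\gamma^j(s)\rangle|\le\delta\beta\qquad\text{for all }1\le j<n\text{ and }s\le B.
$$

Given $v_1,\dots,v_j$, the vector $v_{j+1}$ is uniform over at least $d-n$ choices. A union bound gives $\Pr(E^c)\le nB^2/((d-n)\delta^2\beta^2)$.

*Step 3: the pieces must be lowered in order.* Put $\sigma_j=\Delta_1+\dots+\Delta_j$. We show by induction that, on $E$,

$$
a_j(\gamma^j(s))>(1+\delta)h_{j+1}\qquad\text{for all }s<\sigma_j.
\tag{6}
$$

For $j=1$ this holds because $a_1(0)=h_1$ and $a_1$ is $(1/p_1)$-Lipschitz.

Assume (6) for some $j<n$. At $x=\gamma^j(s)$ with $s\le\sigma_j$, the bracket in (5) lies in $[(1-\delta)h_{j+1},(1+\delta)h_{j+1}]$. For $s<\sigma_j$, (5) and (6) therefore give $a_{j+1}(x)<a_j(x)$, so $f_{j+1}=f_j$ near $x$. By locality, $\gamma^{j+1}=\gamma^j$ on $[0,\sigma_j]$.

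On this interval, (5), (6) and continuity also give

$$
a_{j+1}(\gamma^{j+1}(s))\ge(1-\delta)h_{j+1}>(1+\delta)h_{j+2}.
$$

Since $a_{j+1}$ is $(1/p_{j+1})$-Lipschitz, it stays above $(1+\delta)h_{j+2}$ for all $s<\sigma_j+\Delta_{j+1}$. This proves (6) for $j+1$.

Taking $j=n$ shows that $T_\varepsilon(f_n)\ge B$ on $E$. Hence $\mathbb E\,T_\varepsilon(f_n)\ge B\Pr(E)$. ∎

### D.2 Proof of Theorem 3.6

If $\ell\le\xi$, then $p^*\le e^\xi$. Since $2c\le1$, we get $V(\varepsilon)\le e^\xi(2c-\varepsilon)\le e^\xi M_d(\varepsilon)$, which suffices.

Otherwise, put $n=1+\lceil\ell/\xi\rceil$ and $\theta=e^{-\ell/(n-1)}$. Then

$$
e^{-\xi}\le\theta\le e^{-\xi/2},\qquad n\le\frac{\ell+2}{\xi}=\frac u{2\xi}.
$$

Choose

$$
h_1=2c,\qquad h_j=c\,\theta^{j-1}\ \ (2\le j\le n),\qquad h_{n+1}=\varepsilon,\qquad p_j=\theta^{1-j},
$$

so that $h_n=2\varepsilon$. Let $p(h)=p_j$ for the largest $j\le n$ with $h\le h_j$, and let $p(h)=0$ for $h>h_1$. Then $\theta p^*\le p\le p^*$, and so

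$$
\sum_jb_j^2h_j^2=\int_0^\infty2hp^2\,dh\le1,
\qquad
\theta V(\varepsilon)\le\sum_jp_j(h_j-h_{j+1})\le V(\varepsilon).
$$

Every ratio $h_{j+1}/h_j$ is at most $e^{-\xi/2}$. Hence

$$
\frac{h_j-h_{j+1}}{h_j+h_{j+1}}\ge\tanh\frac\xi4\ge\frac\xi5.
$$

With $\delta=\xi^2/5$, this gives $\Delta_j\ge(1-\xi)p_j(h_j-h_{j+1})>0$. Therefore

$$
(1-\xi)^2V(\varepsilon)\le B\le V(\varepsilon)\le\frac{\sqrt u}2,
\qquad
\beta^2=c^2(1-\theta^2)\ge\frac\xi{2u}.
$$

The hypothesis on $d$ gives $d-n\ge7u^3\xi^{-7}$, so

$$
\frac{nB^2}{(d-n)\delta^2\beta^2}\le\frac{25u^3}{4\xi^6(d-n)}\le\xi.
$$

Lemma D.1 now yields $M_d(\varepsilon)\ge(1-\xi)^3V(\varepsilon)\ge(1-3\xi)V(\varepsilon)$. ∎

## Appendix E. Smooth strongly convex functions

### E.1 Transferring lower bounds

**Lemma E.1 (Smoothing).** Let $\kappa>1$ and $\lambda>0$, and suppose $\varepsilon:=\frac{(1+\lambda)^2}{2\lambda(\kappa-1)}<1$. Then $M_d(\varepsilon)\le(1+\lambda)S_d(\kappa)$.

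*Proof.* Put $R=1+\lambda$ and $\mu=1/(\lambda(\kappa-1))$. Given $f\in\mathcal L_d$, let $g_0$ be its least-norm subgradient at 0, and set $y_0=\lambda g_0$. By (F2), $P_f(y_0)=0$. Define

$$
F(y)=e_f(y_0+y)+\tfrac\mu2|y|^2.
$$

This function is $\mu$-strongly convex, and its gradient is Lipschitz with constant $1/\lambda+\mu=\kappa\mu$. Its minimizer $y^*$ satisfies

$$
f\big(P_f(y_0+y^*)\big)+\tfrac\mu2|y^*|^2\le F(y^*)\le F(x^*-y_0)\le\min f+\tfrac\mu2R^2.
$$

Thus $|y^*|\le R$, and $P_f(y_0+y^*)$ is $\varepsilon$-optimal for $f$. The rescaled function $\hat F(y)=F(Ry)/(\kappa\mu R^2)$ lies in $\mathcal S_{d,\kappa}$.

Given a deterministic local method $\gamma$ on $\mathcal S_{d,\kappa}$, define

$$
\Gamma_f(s)=P_f\big(y_0+R\,\gamma_{\hat F}(s/R)\big).
$$

This curve is 1-Lipschitz, starts at 0, and reaches gap $\varepsilon$ by time $R\,T_0(\hat F)$.

It remains to check that $\Gamma$ is local. Suppose $f=\tilde f$ near $P_f(y)$. For $y'$ near $y$, the point $P_f(y')$ is then a local minimizer of $\tilde f+|\cdot-y'|^2/(2\lambda)$, and hence the global one. So the two envelopes agree near $y$, and so do the two proximal maps.

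Now let $f=\tilde f$ near $\Gamma_f(s)$ for all $s<\sigma$, where $\sigma>0$. The two functions have the same $y_0$. By the previous paragraph, their smoothed versions agree near $\gamma_{\hat F}(s)$ for all $s<\sigma/R$. Locality of $\gamma$ gives $\Gamma_f=\Gamma_{\tilde f}$ on $[0,\sigma)$, and continuity extends this to $\sigma$. For a randomized method, apply the construction to each seed. ∎

### E.2 Proof of Theorem 3.7

*Lower bounds.* The function $|x-e_1|^2/2$ shows that $S_d(\kappa)\ge1$. For $\kappa\ge9$, Lemma E.1 with $\lambda=1$ gives $S_d(\kappa)\ge\frac12M_d(2/(\kappa-1))$. With Theorem 3.5, this proves the lower bound in the $\Theta$ statement.

For the sharp form, take $\lambda=1/\ln\kappa$ in Lemma E.1. Then $\ln(1/\varepsilon)=\ln\kappa+O(\ln\ln\kappa)$ and $u=O(\ln\kappa)$. With $\xi=(\ln\kappa)^{-5/9}$, we have $8u^3\xi^{-7}\le(\ln\kappa)^7$ for large $\kappa$. Theorem 3.6 and (2) give

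$$
S_d(\kappa)\ge\frac{1-3\xi}{1+\lambda}\,V(\varepsilon)=\sqrt{\tfrac12\ln\kappa}-o(1).
$$

*Upper bounds.* Every $f\in\mathcal S_{d,\kappa}$ has $|\nabla f(0)|\le1$, so Lemma 3.2 applies to its gradient flow. By (F3), $p(h)\le\sqrt{\kappa/(2h)}$. For any $\varepsilon\in(0,1)$, the total length is thus at most $V(\varepsilon)+\sqrt{2\kappa\varepsilon}$. Taking $\varepsilon=1/(\kappa\ln\kappa)$ gives $S_d(\kappa)=O(\sqrt{\ln\kappa})$ for $\kappa\ge2$, and $S_d(\kappa)\le\sqrt{\frac12\ln\kappa}+o(1)$ as $\kappa\to\infty$.

For the dimension bound, run the method of Appendix C.2 with $g_t=\nabla f(x_t)$ and the cuts $\langle g_t,x-x_t\rangle\le-|g_t|^2/2$, stopping if $g_t=0$. By (F3), $x^*$ satisfies every cut strictly, so the total travel is at most $C\sqrt d$. Step $t$ has length at least $|g_t|/2$. Hence $g_t\to0$ and $x_t\to x^*$. ∎

## Appendix F. Operational cost: proof of Proposition 3.8

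Put $\lambda_k=k/A$, $w_k=x_k-x_{k-1}$ and $F_k=\mathbb Ef(x_k)-\min f$. The update can be written as

$$
(1+\lambda_{k+1})\,w_{k+1}=\lambda_kw_k-\eta g_k.
\tag{7}
$$

Conditioning on the past and using convexity,

$$
\mathbb E\langle g_k,x_k-x^*\rangle\ge F_k,\qquad\mathbb E\langle g_k,w_k\rangle\ge F_k-F_{k-1}.
$$

*Step 1: function values.* By (7), $z_k=x_k+\lambda_kw_k$ satisfies $z_{k+1}=z_k-\eta g_k$. Therefore

$$
\mathbb E|z_{k+1}-x^*|^2\le\mathbb E|z_k-x^*|^2-2\eta\big((1+\lambda_k)F_k-\lambda_kF_{k-1}\big)+\eta^2.
$$

Summing over $0\le k<N$ and using $\eta^2N=A^{-2}$,

$$
\Big(1-\frac1A\Big)\sum_{k=0}^{N-1}F_k+\frac NA\,F_{N-1}\le\frac{1+A^{-2}}{2\eta}.
\tag{8}
$$

In particular, $F_{N-1}\le A^2/\sqrt N\le\varepsilon$.

*Step 2: weighted energy.* Squaring (7) gives

$$
(1+\lambda_{k+1})^2\,\mathbb E|w_{k+1}|^2\le\lambda_k^2\,\mathbb E|w_k|^2-2\eta\lambda_k(F_k-F_{k-1})+\eta^2.
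$$

Sum over $0\le k<N$. Using $(1+\lambda_k)^2-\lambda_k^2\ge2\lambda_k$ and summation by parts,

$$
\sum_{k=1}^N2\lambda_k\,\mathbb E|w_k|^2\le\frac{2\eta}A\sum_{k=0}^{N-1}F_k+\frac1{A^2}.
$$

Multiplying by $A$ and applying (8),

$$
\sum_{k=1}^N2k\,\mathbb E|w_k|^2\le\frac{A+A^{-1}}{A-1}+\frac1A=\frac{A+1}{A-1}.
$$

*Step 3: the length.* Induction on (7) gives $\mathbb E|w_k|\le\eta$. Put $K=\lceil1/\eta\rceil\le N$. The first $K$ steps contribute at most $K\eta\le2$. For the remaining steps, Cauchy–Schwarz gives

$$
\sum_{k=K+1}^N\mathbb E|w_k|\le\Big(\frac{A+1}{A-1}\sum_{k=K+1}^N\frac1{2k}\Big)^{1/2}\le\Big(\frac{A+1}{A-1}\cdot\frac12\ln\frac NK\Big)^{1/2}.
$$

Finally, $N/K\le\eta N=\sqrt N/A\le2A/\varepsilon$. ∎

## Appendix G. Related Work

**Path lengths of particular methods.** The closest earlier work is by Gupta, Balakrishnan and Ramdas [10]. They prove that gradient descent and flow have worst-case relative length $\Theta(\min\{\sqrt d,\sqrt{\log\kappa}\})$ on quadratics. That lower bound cannot extend to all local methods, since a quadratic is determined by its derivatives at one point. Manselli and Pucci [13] give dimension-dependent upper bounds for steepest descent. Bolte, Daniilidis, Ley and Mazet [2] bound lengths by integrating the reciprocal slope over levels, which is the parametrization in Lemma 3.2(a). Ryu [16] shows that the critical Nesterov flow can have infinite length.

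**Square-root logarithms.** Sharon and Kuhnle [18] prove a $\Theta(\sqrt{\log d})$ length-to-distance ratio for mixture geodesics in products of scale families. They use Cauchy–Schwarz against a linear weight, matched by geometrically separated scales. The middle range in Appendix B.2 and the last step of Appendix F use the same weighted estimate, and our levels $h_j$ are likewise geometric. Their bounds concern one prescribed curve, whereas Lemma D.1 constrains every adaptive curve.

**Oracle lower bounds.** Local oracles and hard instances built from maxima of affine functions go back to Nemirovski and Yudin [14]. Woodworth and Srebro [19] use random hidden directions against randomized algorithms, and Guzmán and Nemirovski [11] transfer lower bounds by local smoothing. Drori and Teboulle [8] find the exact minimax error for Lipschitz problems. These works count queries. For distance, the new ingredient is the recursion (5), which forces a prescribed amount of travel before each piece appears.

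**Chasing.** The cube in Appendix C.1 adapts the $\sqrt d$ lower bound of Friedman and Linial [9]. A chaser must enter each requested set, while an optimizer may go anywhere, so our function has to enforce the order of discovery itself. Our $O(\sqrt d)$ upper bounds are direct reductions to nested chasing [4, 6].

**Momentum.** The iteration in Proposition 3.8 is a stochastic heavy-ball method in the moving-average form studied by Sebbouh, Gower and Defazio [17]. Step 1 of its proof is the standard argument for such methods [7, 12, 15, 17]. Bounds on $\sum_kk|x_k-x_{k-1}|^2$ under extra damping are known for accelerated proximal methods [1, 5]. We track the constants in this type of estimate so that the travel matches the minimax lower bound.

## References

1. H. Attouch and J. Peypouquet. The rate of convergence of Nesterov's accelerated forward-backward method is actually faster than $1/k^2$. *SIAM J. Optim.* 26, 2016.
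2. J. Bolte, A. Daniilidis, O. Ley and L. Mazet. Characterizations of Łojasiewicz inequalities: subgradient flows, talweg, convexity. *Trans. Amer. Math. Soc.* 362, 2010.
3. H. Brézis. *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*. North-Holland, 1973.
4. S. Bubeck, B. Klartag, Y. T. Lee, Y. Li and M. Sellke. Chasing nested convex bodies nearly optimally. *SODA*, 2020.
5. A. Chambolle and C. Dossal. On the convergence of the iterates of the "fast iterative shrinkage/thresholding algorithm". *J. Optim. Theory Appl.* 166, 2015.
6. Z. Chen and Y. Liang. Chasing nested convex bodies optimally. arXiv:2612.21049, 2026.
7. A. Cutkosky. Anytime online-to-batch, optimism and acceleration. *ICML*, 2019.
8. Y. Drori and M. Teboulle. An optimal variant of Kelley's cutting-plane method. *Math. Program.* 160, 2016.
9. J. Friedman and N. Linial. On convex body chasing. *Discrete Comput. Geom.* 9, 1993.
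10. C. Gupta, S. Balakrishnan and A. Ramdas. Path length bounds for gradient descent and flow. *J. Mach. Learn. Res.* 22(68), 2021.
11. C. Guzmán and A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. *J. Complexity* 31, 2015.
12. E. Ghadimi, H. R. Feyzmahdavian and M. Johansson. Global convergence of the heavy-ball method for convex optimization. *European Control Conference*, 2015.
13. P. Manselli and C. Pucci. Maximum length of steepest descent curves for quasi-convex functions. *Geom. Dedicata* 38, 1991.
14. A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
15. Yu. Nesterov and V. Shikhman. Quasi-monotone subgradient methods for nonsmooth convex minimization. *J. Optim. Theory Appl.* 165, 2015.
16. E. K. Ryu. Nesterov flow may travel infinitely long to converge to a minimizer. arXiv:2604.06651, 2026.
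17. O. Sebbouh, R. M. Gower and A. Defazio. Almost sure convergence rates for stochastic gradient descent and stochastic heavy ball. *COLT*, 2021.
18. G. Sharon and A. Kuhnle. How inefficient is natural gradient descent? From exact optimality to $\Theta(\sqrt{\log d})$ divergence. arXiv preprint, October 2026.
19. B. Woodworth and N. Srebro. Lower bound for randomized first order convex optimization. arXiv:1709.03594, 2017.
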